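# How Many Laplacian Eigenvectors Identify Adjacency? A Sharp Threshold for Random Regular Graphs of Large Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian graph autoencoders are justified by theorems about the full eigenbasis, but they run on a few low eigenvectors. We study this truncation on uniformly random $\Delta$-regular graphs with $n$ nodes. For every sufficiently large fixed $\Delta$, we prove a sharp threshold at
$$k=\frac{4\log n}{\log\big(1+2(\Delta-1)/(\Delta-2)^2\big)}$$
eigenvectors. Above it, one explicit bilinear score ranks all neighbors first in every row, even under perturbations of small constant size. Below it, no graph-independent pairwise score does so while tolerating perturbations of size $n^{-c}$, for some $c>0$. This lower bound holds for every $\Delta\ge3$. For every $\Delta\ge 3$, we also show that a non-pairwise decoder tolerates errors of order $n^{-(\Delta+2)/k}$, for all $k$ between a large constant and a small power of $n$. No encoder improves this exponent by more than a factor $2+4/\Delta$. Both results follow from a Gaussian approximation for polynomially many low eigenvectors that remains valid for events of any polynomially small probability.

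## 1 Introduction

Latent diffusion for graphs needs an autoencoder that gets every edge right. Siraudin and Morris [1] build one from Laplacian eigenvectors and a bilinear decoder that looks for the largest scores in each row. Their theory, which extends [2], uses all $n$ eigenvectors and hence latents of quadratic size. Their implementation keeps at most 64, and they list this mismatch as a limitation. It raises two questions.

**(Q1)** How many low eigenvectors does a row-wise decoder need for exact reconstruction?

**(Q2)** How much error can these eigenvectors absorb, compared with the best possible latent code?

Random regular graphs are a demanding test, since they have no geometry or communities for low frequencies to describe. Exact reconstruction also involves about $n^2$ comparisons. Answering Q1 therefore requires the joint law of a growing number of eigenvectors on events of probability $n^{-2}$.

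**Present work** For random regular graphs of fixed degree $\Delta\ge3$, we

1. prove a logarithmic lower bound for all robust, graph-independent pairwise scores, and match its constant with a bilinear score when $\Delta$ is large (Theorem 4.1);
2. show that truncated eigenbases have the optimal error exponent up to a factor $2+4/\Delta$ (Theorem 4.2);
3. compare the lowest $n^c$ eigenvectors with independent Gaussian waves on rare local events (Theorem 4.3).

*For almost every regular graph of large fixed degree, about $2\Delta\log n$ eigenvectors can replace the full eigenbasis, and no robust pairwise score does asymptotically better.*

## 2 Related work

**Exact embeddings** Chanpuriya et al. [3] represent graphs of maximum degree $\Delta$ exactly in dimension $2\Delta+1$. Bangachev et al. [4] obtain margins of optimal order for $\Delta$-sparse rows in dimension $O(\Delta\log n)$. Both choose the embedding freely, whereas ours is dictated by the Laplacian. Torres et al. [5] threshold dot products of Laplacian embeddings, which is exact at full dimension. Flora et al. [6] study how truncation affects the expressive power of positional encodings.

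**Eigenvectors of random regular graphs** Gaussian waves on trees were constructed by Elon [7]. Backhausz and Szegedy [8] showed that they describe almost-eigenvectors of random regular graphs. The closest result to ours is by He, Huang and Yau [9], who prove that a fixed number of extreme eigenvectors converge locally in distribution to independent waves. See [10] for the bulk of the spectrum. Convergence in distribution does not control the rare events needed here.

Our proof uses the local law of Huang and Yau [11] and the rigidity theorem of Huang, McKenzie and Yau [12]. Randomizing the boundary of a ball goes back to [13], and averaging over that boundary to obtain Gaussianity is the idea of [9]. The matrix $T$ in Lemma B.3 is a Woodbury correction of the kind used in [12].

## 3 Background

**Notations** Fix $\Delta\ge3$ and put
$$q=\Delta-1,\qquad s=q^{-1/2},\qquad \lambda_*=2\sqrt q,\qquad \gamma=\frac{s}{1-s^2}.$$
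Let $G$ be a uniformly random simple $\Delta$-regular graph on $[n]$, with $n\Delta$ even. Its adjacency matrix $A$ has eigenvalues $\Delta=\lambda_0\ge\lambda_1\ge\cdots$ and orthonormal eigenvectors $\psi_0,\psi_1,\dots$. These are the Laplacian eigenvectors in order of increasing frequency. As in [1], they receive independent uniform signs. The *truncated encoding* is
$$X=\sqrt n\,(\psi_1,\dots,\psi_k)\in\mathbb R^{n\times k},$$
with rows $x_v$. A *$\delta$-perturbation* of $X$ moves each row by at most $\delta\sqrt k$ in Euclidean norm.

Logarithms are natural, neighborhoods are induced subgraphs, and w.h.p. means with probability $1-o(1)$ as $n\to\infty$. Constants may depend on $\Delta$ unless called absolute.

### 3.1 Adjacency-identifying scores

A *score* is a Borel function $f:\mathbb R^k\times\mathbb R^k\to\mathbb R$. It may depend on $n$, $k$ and $\Delta$, but not on $G$. For example, any node-wise network followed by a bilinear layer is a score.

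We say that $f$ *identifies $G$ with tolerance $\delta$* if every $\delta$-perturbation $\tilde X$ satisfies
$$f(\tilde x_u,\tilde x_v)>f(\tilde x_u,\tilde x_w)$$
whenever $v$ is a neighbor of $u$ and $w\neq u$ is not. The $\Delta$ largest off-diagonal scores in each row then give the graph. This is the notion of [1, 2] without the exact ties between neighbors, which perturbations generally destroy.

### 3.2 Gaussian waves

A *core* is a graph $F$ on at most $\log^2n$ labels from $[n]$, with degrees at most $\Delta$ and at most one cycle per component. Its *tree extension* $\hat F$ is the $\Delta$-regular graph obtained by attaching infinite trees. Set
$$\rho(r)=\Big(1+\frac{(\Delta-2)r}{\Delta}\Big)s^r,\qquad \rho=\rho(1)=\frac{\lambda_*}{\Delta}.$$
The sequence $\rho(r)$ is strictly decreasing. On $\hat F$, define
$$\Gamma(u,v)=\gamma\sum_\pi s^{|\pi|},\qquad C(u,v)=\sum_\pi\rho(|\pi|),$$
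where $\pi$ ranges over non-backtracking walks from $u$ to $v$. There are at most two such walks of each length, so the sums converge uniformly.

The *Gaussian wave* is the centered Gaussian field with covariance $C$, which exists by Lemma B.1. Let $Z_F\in\mathbb R^{F\times k}$ consist of $k$ independent waves restricted to $F$.

## 4 Lossless Reconstruction from Truncated Eigenbases

We state the results here and prove them in Appendix B.

### 4.1 The threshold for row-wise decoding

Define
$$\beta=1+\frac{2(\Delta-1)}{(\Delta-2)^2}=\frac{2-\rho^2}{2-2\rho^2},\qquad \kappa_\Delta=\frac4{\log\beta},\qquad f_*(x,y)=2\langle x,y\rangle-\rho\|y\|^2.$$
The score $f_*$ is a single bilinear head on the node features $(x_v,\|x_v\|^2,1)$. As $\Delta\to\infty$, we have $\kappa_\Delta\sim2\Delta$.

**Theorem 4.1.** *There is an absolute constant $\Delta_0$ such that the following hold.*

*(a) Let $\Delta\ge3$ and $0<\kappa<\kappa_\Delta$. There is $c>0$ such that, for $k\le\kappa\log n$, every sequence of scores w.h.p. fails to identify $G$ with tolerance $n^{-c}$.*

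*(b) Let $\Delta\ge\Delta_0$ and $\kappa>\kappa_\Delta$. There are $\delta,c>0$ such that, for $\kappa\log n\le k\le n^c$, the score $f_*$ w.h.p. identifies $G$ with tolerance $\delta$.*

*(c) For every $\Delta\ge3$, there are constants $\kappa,h$ for which the conclusion of (b) holds when $G$ is conditioned to have girth greater than $h$.*

### 4.2 Error tolerance at a given latent size

A decoder that examines several rows together can use fewer eigenvectors, at the price of higher precision.

**Theorem 4.2.** *For every $\Delta\ge3$, there are $k_0,c,\varepsilon_0,C_0>0$ such that the following hold.*

*(a) Let $k_0\le k\le n^c$ and $\varepsilon=\varepsilon_0n^{-(\Delta+2)/k}$. W.h.p., for every $\varepsilon$-perturbation $\tilde X$ and every node $v$, the neighbor set of $v$ is the unique $\Delta$-set $S\not\ni v$ minimizing*
$$\Big\|\lambda_*\tilde x_v-\sum_{u\in S}\tilde x_u\Big\|.$$

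*(b) Suppose any encoder maps graphs to $n\times k$ matrices of squared Frobenius norm at most $nk$. If some decoder recovers at least half of the $\Delta$-regular graphs on $[n]$ from all $\varepsilon$-perturbations of their encodings, with $\varepsilon\le1$, then $\varepsilon\le C_0n^{-\Delta/(2k)}$.*

In particular, $\lceil\log n\rceil$ eigenvectors w.h.p. determine the graph under small constant errors, with no assumption on its girth.

### 4.3 Rare events for low eigenvectors

For small $\omega>0$, put $R=\lfloor\omega\log_qn\rfloor$. A core $F$ is *clean* in $G$ if its $3R$-neighborhoods in $G$ and in $\hat F$ are isomorphic by a map fixing $F$ pointwise. Write $X_F$ for the rows of $X$ indexed by $F$.

**Theorem 4.3.** *Fix $\Delta\ge3$ and a sufficiently small $\omega>0$. There are $c>0$ and events $\mathcal G$ of probability $1-o(1)$ with the following property. Let $k\le n^c$, and let $\mathcal X^+$ denote the entrywise $n^{-c}$-neighborhood of a Borel set $\mathcal X\subseteq\mathbb R^{F\times k}$. For every fixed $D$, uniformly over cores $F$ and sets $\mathcal X$,*
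$$\mathbb P(\mathcal G,\ X_F\in\mathcal X\mid F\text{ clean})\le(1+o(1))\,\mathbb P(Z_F\in\mathcal X^+)+O(n^{-D}).\tag{1}$$
*If $F$ is a forest of bounded size, then also*
$$\mathbb P(\mathcal G,\ X_F\in\mathcal X^+\mid F\text{ clean})\ge(1-o(1))\,\mathbb P(Z_F\in\mathcal X)-O(n^{-D}).\tag{2}$$

The event $\mathcal G$ does not depend on $F$, so (1) can be summed over polynomially many cores.

## 5 Limitations and possible remedies

The results are asymptotic and concern random regular graphs. The threshold constant is matched only for $\Delta\ge\Delta_0$, and we do not compute $\Delta_0$. At smaller degrees, nearby non-neighbors and short cycles would need a separate analysis.

Theorem 4.1(a) does not apply to embeddings fitted to one graph or to message-passing encoders, which see the edges directly. The decoder of Theorem 4.2 searches over $\Delta$-sets and is not meant to be practical. Closing the factor $2+4/\Delta$ may require decoding all neighborhoods jointly.

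## 6 Conclusion

On almost every regular graph of large fixed degree, logarithmically many low eigenvectors support exact and robust bilinear decoding, with an explicit optimal constant. Theorem 4.3 reduces this and other local questions about these eigenvectors to Gaussian calculations.

## A Additional Background and Notations

Call a probability *negligible* if it is $O(n^{-D})$ for every $D$.

**Random regular graphs** We use the following standard facts [14, 16].

- There are at least $(c_\Delta n)^{\Delta n/2}$ labeled $\Delta$-regular graphs, for some $c_\Delta>0$.
- For fixed $h$, the probability of girth greater than $h$ is bounded away from zero.
- W.h.p., every ball of radius $\frac15\log_qn$ contains at most one cycle.
- For $r\le\frac15\log_qn$, the expected number of nodes with a cycle in their $r$-ball is $O(q^{2r})$.

Call a graph *tame* if every $R$-ball has at most one cycle and, for each $r\le R$, at most $q^{3r}\log n$ nodes have a cycle in their $r$-ball. By Markov's inequality, $G$ is tame w.h.p. Tameness implies the event $\overline\Omega$ of [12, Definition 2.1] for every fixed parameter $\mathfrak c<4\omega$. The local law therefore gives the following, where $\Gamma^G(z)=(z-A)^{-1}$.

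**Theorem A.1** ([11, Theorem 4.2]; see [12, Theorem 2.4 and (2.3)]). *For every sufficiently small $a>0$, there is $b\in(0,a)$ such that the following hold with probability $1-O(n^{-1/2})$, simultaneously for all $z$ with $\operatorname{Im}z\ge n^{-1+a}$.*

1. *$|\Gamma^G_{vv}(z)|=O(1)$ for all $v$.*
2. *$|\Gamma^G_{uv}(z)|\le n^{-b}$ if $\operatorname{dist}(u,v)>2R+1$.*
3. *If $u,v$ are equal or adjacent, their $R$-neighborhood is a tree, and $|z-\lambda_*|\le1$, then*
$$\Gamma^G_{uv}(z)=\gamma s^{\operatorname{dist}(u,v)}+O\big(n^{-b}+|z-\lambda_*|^{1/2}\big).$$

*The probability that $G$ is tame and one of these fails is negligible.*

**Theorem A.2** (from [12, Theorem 1.1]). *With probability $1-O(n^{-1/2})$, we have $|\lambda_i-\lambda_*|\le\frac12n^{-1/2}$ for all $1\le i\le n^{1/10}$.*

**Theorem A.3** ([15], weakened). *Let $Y$ be a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $\tau$. Let $Z$ be centered Gaussian with the same covariance. For every Borel set $\mathcal X$ with Euclidean $\delta$-neighborhood $\mathcal X^\delta$,*
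$$\mathbb P(Y\in\mathcal X)\le\mathbb P(Z\in\mathcal X^\delta)+C_1m^3e^{-\delta/(C_1m^3\tau)},$$
*where $C_1$ is absolute. The same holds with $Y$ and $Z$ exchanged.*

**Constants** Take $\omega\le1/100$ sufficiently small. Let $b$ and $b'$ be the exponents that Theorem A.1 gives for $a=\omega$ and $a=b/6$, respectively. Finally, choose $c$ much smaller than $b'$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le n^{C_2c}y$ for large $n$ and an absolute constant $C_2$.

A graph is *good* if it satisfies the conclusions of Theorem A.1 for $a\in\{\omega,b/6,c\}$. Taking imaginary parts in item 1 shows that good graphs satisfy
$$\|\psi_i\|_\infty^2\prec\frac1n,\qquad \sum_{i:\,|\lambda_i-E|\ge\eta}\frac1{(\lambda_i-E)^2}=O\Big(\frac n\eta\Big)\tag{3}$$
for all eigenvectors, all $E\in\mathbb R$, and all $\eta\ge n^{-1+c}$.

## B Proofs

### B.1 Gaussian waves

We first express the wave through independent variables on a boundary.

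**Lemma B.1.** *Let $B$ be a finite graph with degrees at most $\Delta$ and at most one cycle per component. Index the edges of $\hat B$ leaving $B$ by $\alpha$, and let $p_\alpha\in B$ be their inner endpoints. Let $D_B$ be the diagonal matrix counting these edges at each node. Then, on $B$,*
$$\Gamma=(\lambda_*-A_B-sD_B)^{-1},\qquad C(u,v)=\frac1{\gamma^2\Delta}\sum_\alpha\Gamma(u,p_\alpha)\Gamma(v,p_\alpha).\tag{4}$$

*Proof.* On the regular tree, substitution gives $(\lambda_*-A)\Gamma(\cdot,v)=\delta_v$. Summing over the lifts of $v$ gives the same identity on $\hat B$. For $v\in B$, crossing an edge out of $B$ multiplies $\Gamma(\cdot,v)$ by $s$. This proves the first formula.

For the second, work in the universal cover and consider lifts of $u,v$ at distance $r$. Exactly $\Delta+(\Delta-2)r$ edges branch off the path between them. A boundary edge whose inner endpoint is at distance $j$ from this path contributes $\gamma^2s^rq^{-j}$. Within each branch, the weights $q^{-j}$ sum to one. Indeed, they are the exit probabilities of a non-backtracking random walk, which almost surely leaves the lift of $B$. The total is $\gamma^2\Delta\rho(r)$. Now sum over the lifts of $v$. ∎

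The next lemma says that a false neighborhood cannot satisfy the eigenvector equation.

**Lemma B.2.** *There is $\sigma_0>0$ such that the wave $Z$ on the tree extension of any core satisfies*
$$\operatorname{Var}\Big(\lambda_*Z_v-\sum_{u\in S}Z_u\Big)\ge\sigma_0^2$$
*for every node $v$ and every $\Delta$-set $S\not\ni v$ other than its neighbor set $N(v)$.*

*Proof.* Suppose the variance tends to zero along a sequence, and pass to a local limit rooted at $v$. The limit is a connected $\Delta$-regular graph with at most one cycle. The elements of $S$ that stay at bounded distance form a set, again called $S$, with $|S|\le\Delta$ and $S\ne N(v)$.

By uniform convergence of the series for $C$, the limiting combination is uncorrelated with every $Z_w$, so its variance is zero. Applying (4) to large balls shows that $\varphi=\Gamma(\lambda_*\delta_v-\mathbf 1_S)$ has finite support. It satisfies
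$$(\lambda_*-A)\varphi=\lambda_*\delta_v-\mathbf 1_S,\qquad \sum_w\varphi(w)=\frac{|S|-\lambda_*}{\Delta-\lambda_*}\le1.\tag{5}$$

Let $U$ be the smallest connected set containing $v$, the support of $\varphi$, and the cycle if there is one. If $w\in U$ has a neighbor $w'\notin U$, the equation at $w'$ gives $\varphi(w)=\mathbf 1_S(w')\in\{0,1\}$. Call the remaining nodes of $U$ *inner*. They have degree at least three in $U$, so there are no more inner nodes than leaves.

A leaf $w\ne v$ of $U$ has $\varphi(w)=1$, and its $q$ outside neighbors lie in $S$. Since $2q>\Delta$, there is at most one such leaf. Suppose it exists. The equation at $w$ shows that its neighbor in $U$ has value at least $\lambda_*$ and is therefore inner. There is at most one other inner node, and by (5) it must exist and have value at most $-\lambda_*$. All its neighbors are nonnegative, so the equation there fails.

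Thus $v$ is the only possible leaf. There is at most one inner node $p$, and $p\neq v$. If $\varphi(p)<0$, the equation at $p$ forces $\varphi(p)=-1/\lambda_*$ and $\varphi=0$ on $N(p)$. The equation at a neighbor of $p$ other than $v$ then makes $1/\lambda_*$ an integer, which is false.

Hence $\varphi\ge0$. The equation at $v$ gives $\varphi(v)\ge1$, so (5) forces $\varphi=\delta_v$. Then $S=N(v)$, a contradiction. ∎

### B.2 Eigenvalue gaps

In this subsection and the next, take $k=\lfloor n^c\rfloor$. Theorem 4.3 for smaller $k$ follows by ignoring columns.

**Lemma B.3.** *W.h.p., $\lambda_j-\lambda_{j+1}\ge n^{-1+b/2}$ for all $0\le j\le k+1$.*

*Proof.* The case $j=0$ follows from Theorem A.2. Fix $j\ge1$ and put $S(G)=\lambda_1+\dots+\lambda_j$. We show that a small gap gives $S$ a positive drift under a reversible move.

Choose independent uniform directed edges $(v_1,v_2)$ and $(v_3,v_4)$. If the nodes are distinct and $v_1v_3,v_2v_4$ are non-edges, switch the chosen edges to these. Otherwise do nothing. The move is an involution on graphs with two marked directed edges, so the resulting pair $(G,G')$ is exchangeable.

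Let $\mathcal A_0$ be the event that $G$ is good and satisfies Theorem A.2. Let $\mathcal A$ additionally require the $R$-neighborhoods of the two edges to be disjoint, non-adjacent trees. Then $\mathbb P(\mathcal A^c)=O(n^{-1/2})$.

*Test vectors.* Work on $\mathcal A$. On the four nodes, let $P$ and $P'$ be the permutation matrices of the old and new matchings. Then $A'=A+V$ with $V=P'-P$. Put
$$\Gamma_0=\gamma(I+sP)=s(I-sP)^{-1},\qquad \theta=\frac{1-s}{1+s},$$
$$\chi_1=\tfrac12(1,1,-1,-1)^\top,\quad \chi_2=\tfrac12(1,-1,1,-1)^\top,\quad T=-2\theta\chi_1\chi_1^\top+2\theta^{-1}\chi_2\chi_2^\top.$$
Checking on the common eigenvectors of $P$ and $P'$ gives $T=V(I+\Gamma_0T)$.

Let $\eta=n^{-1/4}$ and $\Phi=\operatorname{Re}\Gamma^G(\lambda_*+\mathrm i\eta)$. On the four nodes, both $\Phi$ and $\Phi(\lambda_*-A)\Phi$ equal $\Gamma_0+O(n^{-b})$. For $\Phi$, this is Theorem A.1. The entries of their difference are bounded by $\max_i|\operatorname{Im}\Gamma^G_{v_iv_i}|=O(n^{-b})$, because
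$$\Big|\frac{x}{x^2+\eta^2}-\frac{x^3}{(x^2+\eta^2)^2}\Big|\le\frac{\eta}{x^2+\eta^2}.$$

For $1\le i,l\le j+1$, define $\phi_i=\psi_i+\Phi T\psi_i$ and $W_{il}=\psi_i^\top T\psi_l\prec1/n$. The vectors $\phi_i$ are orthogonal to constants. Since $\|\Phi\|$ and $(\Phi^2)_{vv}$ are $O(1/\eta)$, the bounds (3) give
$$\langle\phi_i,\phi_l\rangle=\delta_{il}+O_\prec(n^{-3/4}),$$
$$\langle\phi_i,(A'-\lambda_*)\phi_l\rangle=(\lambda_i-\lambda_*)\delta_{il}+W_{il}+O_\prec(n^{-1-b}).$$
The second line uses $|\lambda_i-\lambda_*|\le n^{-1/2}$ for the cross terms, and the identity
$$-T\Gamma_0T+(I+T\Gamma_0)V(I+\Gamma_0T)=T.$$
Orthonormalizing the $\phi_i$ changes this matrix by $O_\prec(n^{-5/4})$.

Apply Ky Fan's principle to the first $j-1$ vectors and the best combination of the last two. The top eigenvalue of a symmetric matrix with diagonal $(x,y)$ and off-diagonal entry $w$ is at least $x+w^2/(|x-y|+|w|)$, where $0/0=0$. Hence
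$$S(G')-S(G)\ge\sum_{i\le j}W_{ii}+\Xi-O_\prec(n^{-1-b}),\qquad \Xi=\frac{W_{j,j+1}^2}{\lambda_j-\lambda_{j+1}+3\max_{i,l}|W_{il}|}.\tag{6}$$

*Averaging.* Fix $G\in\mathcal A_0$ and average over all choices of the two edges, defining $W$ from the values at $v_1,\dots,v_4$. Then
$$n\,\mathbb EW_{ii}=-2\theta(1+\lambda_i/\Delta)+2\theta^{-1}(1-\lambda_i/\Delta)=O(n^{-1/2}),$$
because $\theta^2=(1-\rho)/(1+\rho)$.

Put $d_i=\psi_i(v_1)-\psi_i(v_2)$ and $d_i'=\psi_i(v_3)-\psi_i(v_4)$, so that $\mathbb Ed_id_l=2(1-\lambda_i/\Delta)\delta_{il}/n$. Reversing the second edge preserves the law of $W_{j,j+1}$ and decreases its value by $\theta^{-1}(d_jd'_{j+1}+d_{j+1}d'_j)$. Therefore $\mathbb EW_{j,j+1}^2=\Omega(n^{-2})$. If $\lambda_j-\lambda_{j+1}<n^{-1+b/2}$, it follows that $n^{-1-b/2}\prec\mathbb E\Xi$.

Finally, choose a deterministic $M\prec1/n$ that bounds $|\sum_{i\le j}W_{ii}+\Xi|$ on $\mathcal A_0$, and clip $S(G')-S(G)$ to $[-M,M]$. By exchangeability, the clipped variable has mean zero. The event $\mathcal A^c$ contributes $O_\prec(n^{-3/2})$, so (6) gives $\mathbb E[\Xi\mathbf 1_{\mathcal A_0}]\prec n^{-1-b}$. The probability of a small $j$-th gap is thus $O_\prec(n^{-b/2})$. Sum over $j$. ∎

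### B.3 Proof of Theorem 4.3

Put $g=n^{-1+b/3}$. Let $\mathcal G$ be the event that

- $G$ is tame and good;
- $|\lambda_i-\lambda_*|\le n^{-1/2}$ for $1\le i\le k$;
- $\lambda_i-\lambda_{i+1}\ge3g$ for $0\le i\le k$.

By Appendix A and Lemma B.3, it holds w.h.p.

**Step 1: removing a neighborhood.** Let $\ell=\lfloor(b'/4)\log_qn\rfloor$ and $L=3R-\ell-1\ge2R$. Condition on $F$ being clean and on its labeled $\ell$-neighborhood $B$. The number of edges leaving $B$ is
$$N=\big(\Delta|F|-2|E(F)|\big)q^\ell.$$
It is even, and $|B|\le2N\prec n^{b'/4}$.

List these edges as $p_\alpha o_\alpha$. The inner endpoints $p_\alpha$ are listed in a fixed order, and the outer neighbors of each inner endpoint in uniformly random order. Pair the indices $2j-1$ and $2j$, and write $\bar\alpha$ for the partner of $\alpha$. Delete $B$ and add the edges $e_j=(o_{2j-1},o_{2j})$. This gives a simple $\Delta$-regular graph $H$ on $n'=n-|B|$ nodes.

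Call a list $e$ of $N/2$ directed edges *admissible* if their $L$-neighborhoods are disjoint, non-adjacent trees. Our construction is a bijection onto the admissible pairs $(H,e)$: its inverse cuts the listed edges and inserts $B$. Thus $(H,e)$ has the law $\mathbb P_0$ conditioned on admissibility, where under $\mathbb P_0$ the graph $H$ is uniform and its listed edges are independent and uniform.

W.h.p., at most a fraction $n^{-1/2}$ of the edges of $H$ have a cycle in their $L$-neighborhood. The fraction too close to any $N/2$ given edges is $O(Nq^{6R}/n)\le n^{-1/2}$. Hence $\mathbb P_0(\text{admissible})=1-o(1)$.

A ball of radius at most $R$ in $H$ is a tree if it contains some $o_\alpha$. Otherwise it equals the corresponding ball in $G$. So $H$ is tame whenever $G$ is. If $F$ is a forest, the same argument gives the converse.

**Step 2: matching eigenvectors.** Suppose $G\in\mathcal G$ and $H$ is good. Let $(\mu_j,u_j)$ be the eigenpairs of $H$ in decreasing order, with $u_j$ extended by zero to $B$. On $H$,
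$$(\lambda_i-A_H)\psi_i=r_i,\qquad r_i=\sum_\alpha\big(\psi_i(p_\alpha)-\psi_i(o_{\bar\alpha})\big)\delta_{o_\alpha}.\tag{7}$$
By (3), $|\lambda_i-\mu_j|\,|\langle\psi_i,u_j\rangle|\prec N/n$. Using (3) again, each eigenvector of either graph has squared mass
$$O_\prec\big(N^2/(ng)\big)=O_\prec(N^2n^{-b/3})=o(1)$$
on those eigenvectors of the other graph whose eigenvalues are at least $g$ away. The squared mass of $\psi_i$ on $B$ is $O_\prec(N/n)$.

Every $\mu_j>\lambda_k-2g$ therefore lies within $g$ of exactly one $\lambda_i$, with $i\le k$, and the two eigenvectors have squared overlap $1-o(1)$. By orthogonality, no $i$ is used twice. The mass bound for $\psi_i$ shows that every $i\le k$ is used. Consequently, for $0\le i\le k$,
$$|\lambda_i-\mu_i|<g,\qquad |\lambda_i-\mu_j|\ge g\ \ (j\ne i),\qquad 1-|\langle\psi_i,u_i\rangle|\prec N^2n^{-b/3}.\tag{8}$$
This argument uses only that both graphs are good and that one has the stated gaps. It therefore also applies with their roles exchanged.

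Give the $u_i$ independent uniform signs, and orient $\psi_i$ so that $\langle\psi_i,u_i\rangle>0$. The $\psi_i$ then have independent uniform signs as well.

**Step 3: values on the core.** Fix $1\le i\le k$. Equation (7) gives
$$\psi_i|_H=\langle\psi_i,u_i\rangle u_i+\Gamma^\perp r_i,\qquad \Gamma^\perp=\sum_{j\ne i}\frac{u_ju_j^\top}{\lambda_i-\mu_j}.$$
Take $\eta=n^{-1+b/6}$. By (3) and (8), the entries of $\Gamma^\perp-\Gamma^H(\lambda_i+2\mathrm i\eta)$ are
$$O_\prec\Big(\frac1{n\eta}+\frac\eta g\Big)=O_\prec(n^{-b/6}).$$
Let $P$ exchange $o_\alpha$ and $o_{\bar\alpha}$. By Theorem A.1 and admissibility, $\Gamma^\perp$ restricted to the nodes $o_\alpha$ equals $s(I-sP)^{-1}$ up to entrywise error $O_\prec(n^{-b'})$.

Substitute this and multiply by $I-sP$. The terms $s\psi_i(o_{\bar\alpha})$ cancel, leaving
$$\psi_i(o_\alpha)-s\psi_i(p_\alpha)=y_{\alpha i}+O_\prec(Nn^{-1/2-b'}),\qquad y_{\alpha i}=u_i(o_\alpha)-su_i(o_{\bar\alpha}).$$
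The eigenvector equation inside $B$ now reads
$$(\lambda_*-A_B-sD_B)\psi_i|_B=\sum_\alpha y_{\alpha i}\delta_{p_\alpha},$$
up to entrywise error $O_\prec(Nn^{-1/2-b'})$. Invert using (4), whose entries are bounded. For $v\in F$, we obtain
$$X_{vi}=Y_{vi}+O_\prec(n^{-b'/2}),\qquad Y_{vi}=\sqrt n\sum_\alpha\Gamma(v,p_\alpha)y_{\alpha i}.\tag{9}$$

**Step 4: Gaussian approximation.** Fix a good $H$ with $|\mu_i-\lambda_*|\le2n^{-1/2}$ for $1\le i\le k$, and fix its eigenvectors. Under $\mathbb P_0$, the matrix $Y$ is a sum of $N/2$ independent centered terms, one per listed edge. Each $p_\alpha$ is at distance $\ell$ from $F$, so each term has norm $O_\prec(s^\ell)=O_\prec(n^{-b'/8})$.

A uniform directed edge $(o,o')$ satisfies
$$\mathbb Eu_i(o)u_j(o)=\frac{\delta_{ij}}{n'},\qquad \mathbb Eu_i(o)u_j(o')=\frac{\mu_i\delta_{ij}}{\Delta n'}.$$
Different columns of $Y$ are therefore uncorrelated. Since $\rho=2s/(1+s^2)$, we have, up to $O(n^{-1/2})$,
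$$n\,\mathbb Ey_{\alpha i}^2=1+s^2-2s\rho=\frac1{\gamma^2\Delta},\qquad n\,\mathbb Ey_{\alpha i}y_{\bar\alpha i}=(1+s^2)\rho-2s=0.$$
By (4) and Cauchy–Schwarz, the covariances of $Y$ and $Z_F$ differ entrywise by $O(n^{-1/2})$.

The dimension is $|F|k\prec1$. The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ couples Gaussians with these two covariances within $O_\prec(n^{-1/4})$, outside a negligible event. Theorem A.3 now gives, for every Borel set $\mathcal X$ and $\delta=n^{-c}/3$,
$$\mathbb P_0(Y\in\mathcal X\mid H)\le\mathbb P(Z_F\in\mathcal X^\delta)+O(n^{-D}).\tag{10}$$
The same holds with $Y$ and $Z_F$ exchanged.

**Step 5: the upper bound.** If $(H,e)$ is admissible and $G\in\mathcal G$, then $H$ is tame. It is therefore good outside a negligible event, and (8) places its eigenvalues as required in Step 4. Combining (9), (10) and $\mathbb P_0(\text{admissible})=1-o(1)$ proves (1).

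**Step 6: the lower bound.** Let $F$ be a forest of bounded size. W.h.p., $H$ is tame and good, satisfies Theorem A.2 and the cycle bound of Step 1, and has gaps at least $5g$ through index $k+1$. Fix such an $H$.

Process the independent edges $e_j$ in order. If an edge violates admissibility together with the earlier processed edges, replace it by a uniform edge that does not. At most a fraction $2n^{-1/2}$ of the edges is excluded at each step. The resulting admissible list therefore has density at most $(1-2n^{-1/2})^{-N}=1+o(1)$ relative to the independent law.

Outside a negligible event, at most $\log n$ edges are replaced, which changes $Y$ by $O_\prec(n^{-b'/8})$. Hence (10) yields
$$\mathbb P(Z_F\in\mathcal X)\le(1+o(1))\,\mathbb P_0(\text{admissible},\ Y\in\mathcal X^{2\delta}\mid H)+O(n^{-D}).$$

Average over these $H$. The resulting $G$ is tame by Step 1. Since $\mathbb P(F\text{ clean})\ge n^{-O(1)}$, it is also good outside a conditionally negligible event. The extra conditioning on $B$ only fixes labels and does not affect this bound. Step 2, with the roles exchanged, gives $|\lambda_i-\mu_i|<g$ for $i\le k+1$. Thus $G\in\mathcal G$, and (9) proves (2). ∎

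### B.4 Union bounds over nodes

**Lemma B.4.** *Fix $m$ and take $\omega$ sufficiently small. W.h.p., every set of at most $m$ root nodes lies in a clean core of size $O_m(R)$ with a root in each component. In any $\Delta$-regular graph, a given root set lies in at most $n^{O_m(\omega)}$ such cores.*

*Proof.* Let $U_j$ be the $3jR$-neighborhood of the roots, for $0\le j\le2m$. W.h.p., for every root set, each component of each $U_j$ has at most one cycle. As $j$ grows, the number of components cannot increase and the number of cycles cannot decrease. Both numbers are at most $m$, so for some $j$ neither changes.

Then $U_{j+1}$ is $U_j$ with trees attached. Repeatedly deleting non-root leaves from $U_j$ gives a clean core of size $O_m(R)$. The count follows because a node lies in at most $(e\Delta)^t$ connected sets of size $t$. ∎

We use the lemma as follows. Consider a class of these rooted cores, each with a failure set $\mathcal X$ satisfying $\mathbb P(Z_F\in\mathcal X^+)\le p$. Let $M$ be the expected number of root tuples having a clean core in the class. Summing (1) gives
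$$\mathbb P(\mathcal G,\ \text{some clean core in the class fails})\le Mn^{O(\omega)}(p+n^{-D}).\tag{11}$$

### B.5 Proof of Theorem 4.1

**Parts (b) and (c).** Take roots $u,v,w$, where $v$ is a neighbor of $u$ and $w\ne u$ is not. Then
$$f_*(x_u,x_v)-f_*(x_u,x_w)=\langle\xi,\zeta\rangle,\qquad \xi=x_v-x_w,\quad \zeta=2x_u-\rho(x_v+x_w).$$
If a $2\delta$-perturbation makes this nonpositive, then
$$\langle\xi,\zeta\rangle\le O(\delta)\big(k+\|\xi\|^2+\|\zeta\|^2\big).\tag{12}$$
The factor two absorbs the enlargement in (11).

Standard Gaussians $U,V$ with correlation $r$ satisfy
$$\mathbb Ee^{-tUV}=\big(1+2tr-t^2(1-r^2)\big)^{-1/2}.$$
For $r\ge r_0>0$ and $t=r_0/(1-r_0^2)$, this is finite and at most $(1-r_0^2)^{1/2}$. Suppose that, under the wave, the coordinates of $\xi,\zeta$ have correlation at least $r_0$ and covariance bounded away from zero. Their variances are then bounded above and below. By Chernoff's bound and continuity, (12) has probability at most
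$$\big((1-r_0^2)^{1/2}+o_{\delta\to0}(1)\big)^k.\tag{13}$$
The covariance in question is
$$2\big(C(u,v)-C(u,w)\big)-\rho\big(C(v,v)-C(w,w)\big).\tag{14}$$

Call a rooted core *exceptional* if, within it, $\operatorname{dist}(u,w)\le h$, or some root lies within distance $h$ of a cycle of length at most $h$.

*Non-exceptional cores.* As $h\to\infty$, the covariance of the roots tends uniformly to that of standard Gaussians in which $(u,v)$ has correlation $\rho$ and $w$ is independent. In this limit, $\xi$ and $\zeta$ have coordinate variances $2$ and $4-2\rho^2$, and covariance $2\rho$. Thus $1-r^2=1/\beta$.

There are $O(n^2)$ triples, and $\frac\kappa2\log\beta>2$. For large $h$ and small $\delta,\omega$, the bounds (11) and (13) show that w.h.p. none of these cores fails.

*Exceptional cores.* Here $M=O_h(n)$. Walks of length at least two contribute at most $\tau=2\sum_{r\ge2}\rho(r)$ to any entry of $C$. Hence (14) is at least $2\rho-3\tau$, and the two variances are at most $2(1+\tau)$ and $(2+2\rho)^2(1+\tau)$.

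As $\Delta\to\infty$, we have $\tau=O(1/\Delta)$ with an absolute constant, and $\rho\sim2/\sqrt\Delta$. We may therefore take $r_0^2\sim\rho^2/2\sim\log\beta$. For $\Delta\ge\Delta_0$, this gives $1-r_0^2\le\beta^{-3/4}$, so (13) is at most $n^{-3/2}$ for small $\delta$. Now (11) proves (b).

For (c), only cores of girth greater than $h$ occur. On them, $C(u,v)=\rho(\operatorname{dist}(u,v))+o_{h\to\infty}(1)$ for all pairs, with $\rho(\infty)=0$. For large $h$, the covariance (14) is at least $\rho-\rho(2)>0$. Thus (13) is at most $n^{-3}$ for small $\delta$ and large $\kappa$. Apply (11), and divide by the probability of girth greater than $h$.

**Part (a).** A score may ignore columns, so assume $k=\lfloor\kappa\log n\rfloor$. We first find a set of confusable triples in the Gaussian model, and then show that it occurs in $G$.

*The Gaussian event.* Let $\nu$ be the law of standard Gaussians $(x,y,z)$, where $x,y$ have correlation $\rho$ and $z$ is independent. Take the geometric mean of its density and the density with $y,z$ exchanged. Its integral is $\beta^{-1/2}$. Let $\nu_*$ be its normalization, which is symmetric in $y,z$.

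Under $\nu_*$, the variable $x$ has variance $1-\rho^2/2$. Given $x$, the variables $y,z$ are independent, with mean $\rho x/(2-\rho^2)$ and variance $1/\beta$. The relative entropies of the full law and of the $(x,y)$-marginal are
$$I=\mathrm{KL}(\nu_*\|\nu)=\tfrac12\log\beta,\qquad J=\mathrm{KL}(\nu_*^{xy}\|\nu^{xy})=\tfrac14(1-1/\beta)<I/2.$$
Here $I$ follows from the symmetry. For $J$, both covariance matrices have determinant $1-\rho^2$, and the trace term in the Gaussian formula equals $2+\frac12(1-1/\beta)$.

The $z$-marginal of $\nu_*$ has variance $1-2J\in(\frac12,1)$, so its relative entropy is at most $2J^2\le J$. Since $\kappa<\kappa_\Delta$,
$$\kappa I<2,\qquad \kappa J<1.\tag{15}$$

From now on, $\nu$ and $\nu_*$ denote the $k$-fold products. Let $\mathcal T_\epsilon$ be the set of triples whose Gram matrix, divided by $k$, is entrywise within $\epsilon$ of the covariance of $\nu_*$. Log-likelihood ratios of centered Gaussians are affine in the Gram matrix. On $\mathcal T_{2\epsilon}$, those of the full law and of both marginals therefore equal $k$ times their relative entropies, up to $O(\epsilon k)$.

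Given the score $f$, put
$$\mathcal X_0=\mathcal T_\epsilon\cap\{f(x,z)\ge f(x,y)\}.$$
By symmetry and the law of large numbers, $\nu_*(\mathcal X_0)\ge1/3$. Changing measure gives
$$\nu(\mathcal X_0)\ge n^{-\kappa I-O(\epsilon)}.$$
Likewise, after fixing either $(x,y)$ or $z$, the conditional $\nu$-probability of $\mathcal T_{2\epsilon}$ is at most
$$p_1=n^{-\kappa(I-J)+O(\epsilon)}.$$

Define $\mathcal X_{j+1}=\mathcal X_j^+$. For small $\epsilon$, the numbers $\nu(\mathcal X_j)$ are nondecreasing and lie in $[n^{-3},1]$. Hence some $j\le n^{c/2}$ satisfies
$$\nu(\mathcal X_{j+2})\le(1+o(1))\,p,\qquad p=\nu(\mathcal X_j).$$
Moreover, $\mathcal X_{j+2}\subseteq\mathcal T_{2\epsilon}$ for large $n$.

*Occurrence in the graph.* Independently sample $m=\lfloor n^{1-7\omega}\rfloor$ uniform directed edges and $m$ uniform nodes of $G$. Let $Q$ count the pairs of a sampled edge $(u,v)$ and a sampled node $w$ such that

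- $\mathcal G$ holds, and the forest consisting of $uv$ and the isolated node $w$ is clean;
- both items are at distance greater than $6R+1$ from all other sampled items;
- $(x_u,x_v,x_w)\in\mathcal X_{j+1}$.

The forest is clean w.h.p. Given the graph and the pair, the second condition fails with probability $O(mq^{6R}/n)=o(1)$. Thus (2) gives $\mathbb EQ\ge(1-o(1))m^2p$.

By the second condition, the union of two counted pairs is again a clean forest. Waves on different components are independent. Applying (1) to pairs that share no item, or exactly one, gives
$$\mathbb EQ^2\le\mathbb EQ+(1+o(1))\big(m^4p^2+2m^3pp_1\big)+o(1).$$
By (15), we can choose $\epsilon,\omega$ so small that $m^2p\to\infty$ and $p_1/(mp)\to0$. Chebyshev's inequality shows that $Q>0$ w.h.p.

A counted triple lies entrywise within $(j+1)n^{-c}\le n^{-c/3}$ of $\mathcal X_0$. Some $n^{-c/3}$-perturbation therefore scores the non-neighbor $w$ at least as high as the neighbor $v$. Renaming $c$ proves (a). ∎

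### B.6 Proof of Theorem 4.2

**Part (a).** Take $\omega$ small enough that the factor $n^{O(\omega)}$ in (11) is at most $n^{1/2}$ for $\Delta+1$ roots. Put $\varepsilon_0=\sigma_0/(5\sqrt e\,\Delta)$ and choose $k_0>2(\Delta+2)/c$. Then $n^{-c}=o(\varepsilon)$.

An $\varepsilon$-perturbation changes each residual by at most $(\lambda_*+\Delta)\varepsilon\sqrt k$. On $\mathcal G$, the unperturbed residual of the true neighborhood is at most $n^{-1/2}\|x_v\|=o(\varepsilon\sqrt k)$. Since $\lambda_*<\Delta$, its perturbed residual is at most $2\Delta\varepsilon\sqrt k$. It thus suffices that every false set has unperturbed residual greater than $4\Delta\varepsilon\sqrt k$.

Take $v$ and a false set $S$ as roots. The enlarged failure event has residual at most $5\Delta\varepsilon\sqrt k$. By Lemma B.2 and the bound $\mathbb P(\chi_k^2\le t^2k)\le(\sqrt e\,t)^k$, its Gaussian probability is at most
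$$\big(5\sqrt e\,\Delta\varepsilon/\sigma_0\big)^k=n^{-\Delta-2}.$$
There are at most $n^{\Delta+1}$ root tuples, so (11) proves (a).

**Part (b).** The cubes of side $2\varepsilon$ centered at the encodings of recovered graphs are disjoint. They lie in the ball of radius $2\sqrt{nk}$ in $\mathbb R^{nk}$, whose volume is at most $(8\pi e)^{nk/2}$. Therefore
$$\tfrac12(c_\Delta n)^{\Delta n/2}(2\varepsilon)^{nk}\le(8\pi e)^{nk/2}.$$
Taking $nk$-th roots gives $\varepsilon\le C_0n^{-\Delta/(2k)}$. ∎
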